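\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\def\qed{~~\hbox{\vrule width 3.5pt depth 5 pt height 2.5 pt}}
\def\vol{\mathop{\rm vol}}
\def\Ex{\mathbb{E}\,}

\title{Low-rank corrections limit growth in Gaussian elimination on random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Trefethen and Schreiber proposed in 1990 that Gaussian elimination with partial pivoting avoids large growth because each step makes a correction of rank~1, small multipliers alone being insufficient. We turn this proposal into theorems, in exact arithmetic, for $n\times n$ matrices with independent standard normal entries. Any elimination scheme that does not look at later columns, has bounded total multipliers in each row, and makes corrections of rank at most $r$ has growth factor at most $\exp(Cr\log^2(2n/r))$ with overwhelming probability. For $r\ge100$ there is such a scheme that attains the bound up to the value of $C$. Even with one multiplier of size at most 1 per row, a randomized scheme with a fixed number $r$ of pivot rows has growth at least $n^{(r-1)/2-o(1)}$. For randomly ordered versions of two algorithms tested by Trefethen and Schreiber we prove a separation: with high probability, pairwise pivoting has growth at most $\exp(C\log^3n)$ and parallel pivoting at least $\exp(cn^{1/4})$. Finally, a scheme with just two pivot rows can produce a reduced matrix whose inverse has norm $\exp(n^{c})$, whereas with one pivot row this norm never increases.
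\end{abstract}

\begin{keywords}
Gaussian elimination, growth factor, pairwise pivoting, parallel pivoting, stability
\end{keywords}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{LOW-RANK CORRECTIONS}{GROWTH IN GAUSSIAN ELIMINATION}

\section{Introduction}

Gaussian elimination with partial pivoting (GE) can amplify the entries of an $n\times n$ matrix by a factor of $2^{n-1}$, and it hardly ever does. For random matrices this is now a theorem. After earlier bounds by Sankar~\cite{san} and by Huang and Tikhomirov~\cite{ht}, Trefethen proved that the corner entry of $U$ is very rarely much larger than $n^{1/2}$~\cite{tre}, and Urschel proved the same for the whole growth factor~\cite{urs}. Spielman and Yu have bounded the probability of large growth from below~\cite{sy}.

Which feature of the algorithm is responsible? Trefethen ends~\cite{tre} by asking for a mechanism, and he points to a proposal that he made with Schreiber in 1990~\cite{ts}. According to this proposal it is not enough that the multipliers be small. It also matters that all rows are eliminated by {\em the same\/} pivot row, so that the correction made at each step has rank~1. Part of the evidence came from two variants of GE that keep the multipliers small but give up the single pivot row. Pairwise pivoting, which typically uses few pivot rows per column, showed modest growth. Parallel pivoting, which uses about $n/2$, showed explosive growth. Related experiments are reported in~\cite{gdx}, and pairwise pivoting has a worst-case analysis~\cite{sor}. I know of no theorem, however, that relates growth on random matrices to the rank of the corrections.

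Here we prove such theorems. Theorem~1 identifies the mechanism, a deterministic inequality for volumes, and deduces that corrections of rank $r$ permit growth at most $\exp(Cr\log^2(2n/r))$ on a random matrix. Theorem~2 shows that this is sharp for $r\ge100$, apart from the constant. So growth $e^{o(n)}$ is assured for all schemes of rank $r$ if and only if $r=o(n)$.

The remaining theorems concern schemes that, like GE, use one multiplier of size at most 1 per row. Theorem~3 shows that random additional pivot rows cost about a factor $n^{1/2}$ each. Theorem~4 shows that parallel pivoting with random pairings has growth at least $\exp(cn^{1/4})$, in contrast to the bound $\exp(C\log^3n)$ that Theorem~1 gives for pairwise pivoting in random order. Theorem~5 shows that for conditioning, as opposed to growth, the line falls between ranks 1 and~2.\footnote{For $r=1$, Theorem~1 is of the same order as Sankar's bound and much weaker than Urschel's. What is new is the dependence on $r$. The last part of its proof is Wilkinson's argument for complete pivoting~\cite{wil}, which Melgaard and Gu adapted to pivot columns of nearly maximal norm~\cite{mg}.}

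\section{Problem setting and the definition of ``rank''}

A {\em random\/} matrix or vector has independent $N(0,1)$ entries. Adapting the language of~\cite{tre}, we call an event {\em exponentially unlikely\/} if for every $M$ its probability is less than $n^{-M}$ for all large $n$. Arithmetic is exact, norms are Euclidean, and logarithms are natural. The letters $c$ and $C$ denote positive constants, not always the same. The {\em volume\/} $\vol Y$ of a matrix is the product of its singular values $\sigma_1\ge\sigma_2\ge\cdots$.

\medskip

{\em Definition.} An {\em elimination scheme\/} produces square {\em active blocks\/} $S_1=A$, $S_2,\dots,S_n$ as follows. Let $z$ be the first column of $S_k$. The scheme chooses an index $p$ and a matrix $E$ of {\em multipliers,} with row $p$ equal to zero, such that $(I-E)z$ vanishes except in position $p$. Row $p$ of $S_k$ becomes row $k$ of $U$, so that $u_{kk}=z_p$. Deleting row $p$ and the first column from $(I-E)S_k$ gives $S_{k+1}$. We impose two conditions.
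\begin{enumerate}
\item The choices at step $k$ depend only on the first $k$ columns of $A$ and on random numbers independent of $A$.
\item The absolute row sums of $E$ are at most a constant $\tau$.
\end{enumerate}
The {\em rank\/} of the scheme is the largest rank of the matrices $E$. Its {\em growth factor\/} $\rho$ is the largest absolute entry of any $S_k$ divided by $\max|a_{ij}|$.

\medskip

{\em Definition.} Order the active rows by decreasing $|z_i|$. A scheme is {\em elementary\/} if $p$ is the first row and every other row $b$ is {\em eliminated by\/} a single earlier row $a$, meaning that $z_b/z_a$ times row $a$ is subtracted from it. The rows $a$ so used, together with $p$, are the {\em pivot rows\/} of the step.

\medskip

An elementary scheme has $\tau=1$, its eliminations take the same arithmetic as those of GE, and its rank is at most the number of pivot rows. With one pivot row it {\em is\/} GE. Two further examples are the following.

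In {\em pairwise pivoting\/} the rows are taken one after another. Each meets the row with the largest $|z_i|$ so far, and the larger of the two eliminates the smaller. We say that it is {\em randomly ordered\/} if the order is drawn afresh, uniformly at random, for each column.

In {\em parallel pivoting with random pairings\/} the rows are paired uniformly at random, one sitting out if their number is odd. In each pair the larger eliminates the smaller. This is repeated with the survivors until only row $p$ is left.

For any rows $x_a,x_b,x_p$ and $\ell=z_b/z_a$ we have
\begin{equation}
x_b-\ell x_a=\Bigl(x_b-\frac{z_b}{z_p}x_p\Bigr)-\ell\Bigl(x_a-\frac{z_a}{z_p}x_p\Bigr).
\label{commute}
\end{equation}
So an elementary step can be carried out as a step of GE followed by the operations of the pivot rows other than $p$, with unchanged multipliers.

Each active row is a combination $w_i^TA$ of the original rows. Let $W=W_k$ be the matrix with rows $w_i^T$. If $g$ is column $k$ of $A$, then $z=Wg$. For a random matrix, condition~1 makes $g$ independent of $W$, so $z_i$ is conditionally normal with standard deviation $\|w_i\|$. Thus for any $u>0$, with probability at least $1-n^2e^{-u}$,
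\begin{equation}
|z_i|\ge e^{-u}\|w_i\|\quad\hbox{for every active row at every step.}
\label{anti}
\end{equation}
It is also exponentially unlikely that $\max|a_{ij}|>\log n$ or that a column of $A$ has norm greater than $2\sqrt n$. We shall use these two facts without comment.

\section{First theorem: \boldmath$\exp(Cr\log^2(2n/r))$ for corrections of rank $r$}

The first theorem has a deterministic half and a probabilistic half.

\medskip

{\em {\bf Theorem 1.} Let a scheme be applied to an $n\times n$ matrix, and let $r\ge1$ be the largest rank of the matrices $E$ that occur. Let $\theta_k$ be the ratio of the largest column norm of $S_k$ to the norm of its first column. Then
\begin{equation}
\rho\le\sqrt n\,\Bigl((1+\tau)\sqrt{en/r}\,\Bigr)^{r\log(en/r)}\,
\max_k\prod_{m=1}^{k-1}\theta_{k-m}^{1/m}.
\label{main}
\end{equation}
For a random matrix, it is exponentially unlikely that $\log\rho>Cr\log^2(2n/r)$, where $C$ depends only on $\tau$.}

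\medskip

{\em Proof.} We may assume that no $z$ is zero. Let $T$ be $I-E$ with row $p$ deleted, and let $Y$ consist of $m$ columns of $S_k$ other than the first. Since $Tz=0$, the product $TY$ is unchanged if we project $Y$ onto the orthogonal complement of $z$. The projected matrix has volume $\vol[z,Y]/\|z\|$. Therefore
\begin{equation}
\vol(TY)\le\beta_m\,\frac{\vol[z,Y]}{\|z\|},
\label{mechanism}
\end{equation}
where $\beta_m$ is any bound on $\sigma_1(T)\cdots\sigma_m(T)$.

This is where the rank enters. We have $\sigma_i(T)\le1+\sigma_i(E)$ and $\|E\|_F\le\tau\sqrt n$, and at most $r$ of the $\sigma_i(E)$ are nonzero. By the inequality of arithmetic and geometric means we may take
\begin{equation}
\beta_m=\bigl(1+\tau\sqrt{n/s}\,\bigr)^s,\qquad s=\min(m,r).
\label{beta}
\end{equation}

Fix $k$, and let $y_m$ be the logarithm of the largest column norm of $S_{k-m+1}$. Number the columns as in $A$, and let $j$ be the largest column of $S_k$. Follow the $m$ columns $k-m+1,\dots,k-1,j$ from $S_{k-m+1}$ to $S_k$. Their volume at the start is at most $e^{my_m}$ by Hadamard's inequality, so $m-1$ applications of (\ref{mechanism}) give
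\[
y_1+\cdots+y_m\le my_m+c_1+\cdots+c_{m-1},\qquad c_i=\log(\beta_i\theta_{k-i}).
\]
Put $d_m=(y_1+\cdots+y_m-c_1-\cdots-c_{m-1})/m$, so that $d_m\le y_m$. Then
\[
(m+1)d_{m+1}=md_m+y_{m+1}-c_m\ge md_m+d_{m+1}-c_m,
\]
or $d_{m+1}\ge d_m-c_m/m$. Since $d_1=y_1$ and $d_k\le y_k$, we obtain
\[
y_1\le y_k+\sum_{m=1}^{k-1}\frac{c_m}{m}.
\]
Here $e^{y_k}\le\sqrt n\max|a_{ij}|$. Write $\lambda=\log((1+\tau)\sqrt{en/r}\,)$. In $\sum m^{-1}\log\beta_m$, the terms with $m\le r$ add up to at most $r\lambda$, because $r!\ge(r/e)^r$. The others add up to at most $r\lambda\log(n/r)$. This proves (\ref{main}).

Now let $A$ be random, with column norms at most $2\sqrt n$. The columns of $S_k$ have norm at most $2\sqrt n\,\|W_k\|$. The first has norm at least $\|W_k\|\,|\xi_k|$, where $\xi_k$ is the component of $g$ along the leading right singular vector of $W_k$. Thus $\theta_k\le2\sqrt n/|\xi_k|$. Given the past, $\xi_k$ is standard normal, so $\Ex|\xi_k|^{-1/2}\le2$, and by Jensen's inequality $\Ex|\xi_k|^{-1/(2m)}\le2^{1/m}$. Conditioning on one column after another, we find
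\[
\Ex\prod_{m=1}^{k-1}|\xi_{k-m}|^{-1/(2m)}\le2^{1+\log n}\le2n.
\]
By Markov's inequality and a union bound over $k$, it is exponentially unlikely that the last factor of (\ref{main}) exceeds $(2\sqrt n\,)^{1+\log n}\exp(\log^2n)$. Since $\log^2n\le Cr\log^2(2n/r)$ for $1\le r\le n$, the theorem follows.\qed

\medskip

The probabilistic step made no reference to $r$, so $r$ may be read off after the computation. In pairwise pivoting, in any order, the pivot rows are the successive record holders for $|z_i|$. Their number $R$ is one more than the number of interchanges in the sweep. For $N$ rows in random order, $R$ is a sum of independent indicators with means $1,1/2,\dots,1/N$, so $\Ex2^R=N+1$. Hence $R\le4\log_2n$ in every sweep with probability $1-O(n^{-2})$.

\medskip

{\em {\bf Corollary.} For a random matrix, randomly ordered pairwise pivoting has $\rho\le\exp(C\log^3n)$ with probability $1-O(n^{-2})$.}

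\section{Second theorem: the bound is attained}

No better bound follows from the hypotheses of Theorem~1. In particular, bounded rank does not guarantee polynomial growth. The scheme that shows this is contrived: it follows each step of GE with row operations whose only purpose is to cause trouble.\footnote{The plan of spreading the growth over many directions and then concentrating on fewer is borrowed from the ``cup game'' of computer science~\cite{ds}. For complete pivoting, the order of Wilkinson's bound is shown to be sharp in~\cite{su}.}

\medskip

{\em {\bf Theorem 2.} Let\/ $100\le r\le n$. There is a scheme with $\tau=3$ and rank at most $r$ such that, for a random matrix, it is exponentially unlikely that $\log\rho<cr\log^2(2n/r)$.}

\medskip

{\em Proof.} Put $d=\min(r-1,\lfloor n/48\rfloor)$, so that $d\ge99$ for large $n$. After each step of GE we choose $d$ source rows, and to each of certain other rows we add or subtract one of the sources. The zeros are preserved, the row sums of $E$ are at most 3, and its rank is at most $d+1$.

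The process is divided into epochs with parameters $h=h_0,h_0/4,\dots,16$, where $h_0\ge16$ is the largest power of 4 with $dh_0\le n/3$. Put $m=dh$. An epoch begins with $2m$ working rows of $W$, forming a matrix $Y_0$ with $\sigma_{2m}(Y_0)\ge H$. Initially $W=I$ and $H=1$. Split the working rows into halves $x$ and $y$. Let $X$ be block diagonal, with $d$ Hadamard blocks of dimension $h$, so that $X/\sqrt h$ is orthogonal. The operation $y\leftarrow y+Xx$ takes $h$ steps, each using one column of every block. We perform this operation $\nu=\lfloor d/4\rfloor$ times, exchanging the roles of $x$ and $y$ each time.

Let $M$ be the $2m\times2m$ product of these operations. For vectors with $\|y\|\le\|x\|$ we have $\|y+Xx\|\ge(\sqrt h-1)\|x\|\ge\|x\|$. So $M$ lengthens every vector of the form $(x,0)$ by a factor at least $(\sqrt h-1)^\nu$, and this is a lower bound for $\sigma_m(M)$.

Meanwhile GE interferes. Each of its steps changes the working rows by a matrix of rank~1. If it removes a working row, we substitute any other active row, which is another change of rank~1.\footnote{Spare rows are always available, since there are at most $2n/3$ working rows and all the epochs together take at most $n/9$ steps.} At the end of the epoch the working matrix $Y$ differs from $MY_0$ by a matrix of rank at most $2\nu h\le m/2$. Hence
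\[
\sigma_{m/2}(Y)\ge\sigma_m(MY_0)\ge(\sqrt h-1)^\nu H.
\]

The next epoch needs $m/2$ rows. Let $V$ hold the leading $m/2$ right singular vectors of $Y$, and let $Z$ be a square submatrix of $YV$ of maximal volume. By Cramer's rule the entries of $YVZ^{-1}$ are at most 1 in size, so its norm is at most $m$. The corresponding rows of $Y$ therefore have smallest singular value at least $\sigma_{m/2}(Y)/m$.

In each epoch, then, $\log H$ increases by at least
\[
\nu\log(\sqrt h-1)-\log(dh)\ge\frac d{15}\log h-\log(dh)\ge\frac d{30}\log h,
\]
since $d\ge99$ and $h\ge16$. The sum over the epochs is at least $cd\log^2h_0\ge cr\log^2(2n/r)$. So some $\log\|w_i\|$ is this large, and we apply (\ref{anti}) with $u$ half as large.\qed

\section{Third theorem: a factor \boldmath$n^{1/2}$ for each pivot row}

We turn to elementary schemes, where there is no room for superfluous operations. Define the {\em sustained growth\/}
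\[
\bar\rho=\frac{\max_k|u_{11}\cdots u_{kk}|^{1/k}}{\max|a_{ij}|}\le\rho.
\]

{\em Random $r$-row pivoting\/} is the following scheme. Each step has $r-1$ rounds. In a round, a row $a\ne p$ is chosen uniformly from those not yet eliminated in this step. It eliminates each remaining row with a smaller entry, independently, with probability $q=1/(2r)$. After the last round, row $p$ eliminates all rows that remain.

\medskip

{\em {\bf Theorem 3.} An elementary scheme with at most $r$ pivot rows per step has $\bar\rho\le2^{r-1}n^{r/2}$ for every matrix. If random $r$-row pivoting with\/ $2\le r\le n^{1/10}$ is applied to a random matrix, it is exponentially unlikely that
\[
\bar\rho<\Bigl(\frac{n^{1/2}}{r^4\log^8n}\Bigr)^{r-1}.
\]}

For fixed $r$, the exponent of sustained growth thus lies between $(r-1)/2$ and $r/2$. Three pivot rows already give $\rho\ge n^{1-o(1)}$, against $n^{1/2+o(1)}$ for one.

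\medskip

{\em Proof of the upper bound.} Split each step as in (\ref{commute}). The GE part takes columns $Y$ to columns of volume at most $\vol[z,Y]/|z_p|$. To see this, use column operations to make row $p$ of $[z,Y]$ equal to $(z_p,0)$, and in the Cauchy--Binet formula keep only the minors containing that row. The rest of the step has rank at most $r-1$, so as in (\ref{beta}) it multiplies volumes by at most $(2\sqrt n\,)^{r-1}$. Apply this to the first $k$ columns of $A$, whose volume is at most $(\sqrt n\max|a_{ij}|)^k$.\qed

\medskip

{\em Proof of the lower bound.} The idea is to follow the volume of a random set of rows. Each round multiplies it by nearly $n^{1/2}$, and only the division by $u_{kk}$ brings it back down.

Label the active rows by their original indices, and call one {\em fresh\/} if it has never been a pivot row. If $b$ is fresh, then $w_b$ has a 1 in position $b$ and all other active rows have a 0 there. So $w_b$ is at distance at least 1 from the span of the other active rows, and a matrix $W_B$ formed from a set $B$ of fresh rows has all its singular values at least~1. Put
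\[
L=C_0r\log^2n,\qquad k_0=\lfloor n/(rL)\rfloor,\qquad m=\lfloor k_0/L\rfloor.
\]
During the first $k_0$ steps at most $n/L$ rows cease to be fresh. If $C_0$ is large, it is exponentially unlikely that any of the following fails during these steps.
\begin{enumerate}
\item[(i)] At the start of each step, all active rows have $\|w_i\|\le e^L/2$ and $|z_i|\le e^L$, fresh rows have $|z_i|\ge e^{-L}$, and $|z_p|\ge1$.
\item[(ii)] For all but a fraction $1/L$ of the sets $B$ of $m$ fresh rows, the projection of $g$ on the row space of $W_B$ has norm at least $\sqrt m/2$.
\item[(iii)] At the start of each round at least $n/3$ rows other than $p$ are not yet eliminated.
\end{enumerate}
The first three bounds in (i) follow from Theorem~1 and (\ref{anti}). The last holds because the fresh $z_i$ contain independent $N(0,1)$ terms. Statement (ii) follows from $\Pr(\chi_m^2<m/4)\le e^{-m/4}$ and Markov's inequality, and (iii) from Chernoff's bound, since $(r-1)q<1/2$. We stop the process at the first failure.

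Let $\Phi$ be the average of $\log\vol W_B$ over all sets $B$ of $m$ fresh rows. Initially $\Phi=0$. Throughout each step all rows have norm at most $e^L$, so $\Phi\le mL\le k_0$.

We carry out each step in the order of (\ref{commute}), the GE part first and the rounds afterwards. Each of these $r$ operations subtracts multiples $\ell_b$ of one row $a$ from other rows $b$. We begin by striking $a$ from the fresh list. Exchanging one member of $B$ alters $\log\vol W_B$ by at most $L$, so this changes $\Phi$ by at most $2mL/n\le1$. Next, for a given $B$, let $\kappa$ be the factor by which the operation multiplies $\vol W_B$. Since the change has rank~1 and the singular values lie in $[1,\sqrt m\,e^L]$ before and after, interlacing gives $|\log\kappa|\le2L$.

There is also an exact formula. Let $B^+=B\cup\{a\}$, and let $\{w_i^*\}$ be the basis dual to $\{w_i:i\in B^+\}$ in their span, so that $1/\|w_i^*\|$ is the distance from $w_i$ to the span of the others. The operation preserves $\vol W_{B^+}$, and it replaces $w_a^*$ by $w_a^*+\sum\ell_bw_b^*$. Hence
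\begin{equation}
\kappa=\Bigl\|w_a^*+\sum_{b\in B}\ell_bw_b^*\Bigr\|\Big/\|w_a^*\|.
\label{kappa}
\end{equation}

Consider the GE part, where $a=p$ and $\ell_b=z_b/z_p$. The vector $\sum_{i\in B^+}z_iw_i^*$ is the projection of $g$ on the span of the rows in $B^+$. Call its norm $\gamma$. Write $w_p=W_B^T\alpha+\bar w$ with $\bar w$ orthogonal to the rows in $B$. Then (\ref{kappa}) reads $\kappa=\|\bar w\|\gamma/|z_p|$. Since $w_p$ vanishes in the positions of $B$, we have $\|\alpha\|\le\|\bar w\|$. So if $\gamma\ge\sqrt m/2$,
\[
|z_p|=|w_p^Tg|\le\|\bar w\|\bigl(\sqrt m\,|z_p|+\gamma\bigr)\le3\|\bar w\|\gamma|z_p|,
\]
and $\kappa\ge1/(3|z_p|)$. By (ii), the GE part of step $k$ decreases $\Phi$ by at most $\log|u_{kk}|+C$.

Now consider a round. We take $a$, $B$ and the coin tosses $\varepsilon_b\in\{0,1\}$ at random, all earlier events being fixed. Call a row {\em available\/} if it is fresh and not yet eliminated in this step. By (iii), except with probability $O(1/L)$, row $a$ is available and $B^+$ contains at least $m/5$ available rows. The crucial observation is that if $a$ is available, then {\em given $B^+$, it is uniformly distributed among the available rows of $B^+$.}

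Put $v_i=z_iw_i^*$. These vectors depend on $B^+$ but not on which of its members is $a$, and (\ref{kappa}) becomes
\[
\kappa=\Bigl\|v_a+\sum\varepsilon_bv_b\Bigr\|\Big/\|v_a\|,
\]
the sum being over the available $b\in B$ with $|z_b|<|z_a|$. By (i), $-2L\le\log\|v_i\|\le L$. Sort the available rows of $B^+$ into at most $4L$ classes according to the integer part of $\log\|v_i\|$, and let $J=\lfloor m/L^2\rfloor$. At most $4LJ$ of them have fewer than $J$ classmates with smaller $|z_i|$. So except with probability $O(1/L)$, the sum contains $J$ vectors of norm at least $\|v_a\|/e$. Lemma~1 of the Appendix then shows that, except with probability $O(1/L)$,
\[
\kappa\ge R:=\frac{\sqrt{qJ}}{L}\ge\frac{c\,n^{1/2}}{r^4\log^6n}.
\]
As $|\log\kappa|\le2L$ always, the expected increase of $\Phi$ in a round is at least $\log R-C$.

There are fewer than $rk_0$ rounds, and each changes $\Phi$ by at most $2L+1$. By Azuma's inequality, their total falls short of the sum of the conditional expectations by more than $k_0$ with probability at most $\exp(-ck_0/(rL^2))\le\exp(-n^{1/2-o(1)})$. Otherwise
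\[
k_0\ge\Phi\ge k_0(r-1)(\log R-C)-k_0-\sum_{k\le k_0}(\log|u_{kk}|+C).
\]
Thus $|u_{11}\cdots u_{k_0k_0}|^{1/k_0}\ge(cR)^{r-1}$. Dividing by $\max|a_{ij}|\le\log n$ completes the proof.\qed

\section{Fourth theorem: \boldmath$\exp(cn^{1/4})$ for parallel pivoting}

Pairwise and parallel pivoting are both knockout tournaments. They make the same number of comparisons and the same kind of row operations, and they differ only in the shape of the draw. The next theorem, set beside the Corollary, shows how much that matters.

\medskip

{\em {\bf Theorem 4.} Let parallel pivoting with random pairings be applied to a random matrix. It is exponentially unlikely that $\rho<\exp(cn^{1/4})$.}

\medskip

{\em Proof.} Put $L=c_0n^{1/4}$, where $c_0$ is a small constant. Call a step {\em tame\/} if at its start every active row has $\|w_i\|\le e^L/2$ and $e^{-L}\|w_i\|\le|z_i|\le e^L$. If (\ref{anti}) holds with $u=L/2$, a step that is not tame has some $|z_i|\ge e^{L/2}/2$. So it is enough to show that the first $\lfloor n/2\rfloor$ steps are exponentially unlikely all to be tame. We stop the process at the first step that is not. Until then all rows have norm at most $e^L$.

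For real $s$ define
\[
\Psi(s)=\log\det(I+e^{-2s}WW^T),\qquad Q(s)=(I+e^{-2s}WW^T)^{-1},\qquad P(s)=I-Q(s),
\]
and let $H=\int_{-50L}^{50L}\Psi(s)\,ds$. By Hadamard's inequality, $0\le H\le CnL^2$. We shall show that $H$ behaves like an entropy and is driven past this ceiling. Deleting row $p$ at the end of a step changes $\Psi$ by $\log Q_{pp}\ge-\log(1+e^{-2s}\|w_p\|^2)$, so it decreases $H$ by at most $CL^2$.

Consider one match, in which $w_b$ is replaced by $w_b-\ell w_a$. By Lemma~2 of the Appendix, $e^\Psi$ is multiplied by
\[
(1-x)^2+y,\qquad x=\ell P_{ab},\quad y=\ell^2P_{aa}Q_{bb}.
\]
Since $P$ and $Q$ are positive semidefinite, $|x|\le1/2$ and $0\le y\le1$. So $H$ changes by at most $CL$, and the change in $\Psi$ satisfies
\begin{equation}
\Delta\Psi\ge2\log(1-x)+\log(1+4y/9)\ge-2x-2x^2+y/3.
\label{production}
\end{equation}

We reveal the pairs one at a time. The next pair is uniform among the $N'$ rows still unpaired in the current round, and these rows have not yet been altered in this step. Whichever of two rows wins, the multiplier is
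\[
\ell_{ab}={\rm sign}(z_az_b)\exp\bigl(-\bigl|\log|z_a|-\log|z_b|\bigr|\bigr).
\]
Because $e^{-|t|}$ is a positive definite function, the matrix $(\ell_{ab})$ is positive semidefinite, with unit diagonal. Thus $\sum_{a,b}\ell_{ab}Q_{ab}\ge0$, and summing over the unpaired rows,
\[
\sum_{a\ne b}\ell_{ab}P_{ab}=\sum_aQ_{aa}-\sum_{a,b}\ell_{ab}Q_{ab}\le N'.
\]
Also $\sum_{b\ne a}P_{ab}^2\le P_{aa}-P_{aa}^2\le1/4$. Hence $\Ex(2x+2x^2)\le3/(N'-1)$. Summed over all the matches of a step and integrated over $s$, these terms cost at most $CL\log^2n$.

It remains to bound the gain from $y$. Let $N\ge n/2$ be the number of active rows. Row operations preserve $\vol W$, and each deletion divides it by at most $e^L$, so $\vol W\ge e^{-NL}$. All singular values are at most $e^{2L}$, and therefore at most $N/16$ of them are below $e^{-48L}$. It follows that the trace of $Q(-49L)$ is at most $N/16+Ne^{-2L}$, and so at most $N/7$ of its diagonal entries exceed $1/2$.

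The function $P_{ii}(s)$ decreases from 1 to 0. Define $s_i$ by $P_{ii}(s_i)=1/2$, and call row $i$ {\em good\/} if $s_i\ge-49L$. We have just seen that all but $N/7$ rows are good. Since $P_{ii}(s)\le e^{-2s}\|w_i\|^2$, a good row that is unaltered in this step has $s_i\le L+1$ and $-51L\le\log|z_i|\le L$. Sort these rows into at most $CL^2$ classes by the integer parts of $s_i$ and $\log|z_i|$.

Before each of the first $\lfloor N/4\rfloor$ matches of a step, at least $N/3$ good rows are unpaired. By the Cauchy--Schwarz inequality, the next pair consists of two classmates with probability at least $c/L^2$. In that case $\ell^2\ge e^{-2}$. Moreover $\log P_{aa}$ and $\log Q_{bb}$ have derivatives of size at most 2 with respect to $s$, as one sees from the SVD. So $P_{aa}$ and $Q_{bb}$ are both at least $e^{-2}/2$ on the unit interval containing $s_a$ and $s_b$, and $\int y\,ds\ge c$.

By (\ref{production}), the conditional expectations of the changes in $H$ over all matches of $\lfloor n/2\rfloor$ tame steps add up to at least $cn^2/L^2-CnL\log^2n$. There are at most $n^2$ matches. By Azuma's inequality the actual sum falls short of this by more than $nL^2$ with probability at most $\exp(-cL^2)$. Otherwise, allowing for the deletions, the final value of $H$ is at least
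\[
cn^2/L^2-CnL^2=(c\,c_0^{-4}-C)\,nL^2.
\]
For small $c_0$ this contradicts $H\le CnL^2$.\qed

\section{Fifth theorem: rank 2 and the loss of conditioning}

Rank 1 has a second virtue, which the growth factor does not measure. In GE, $S_k^{-1}$ is a submatrix of $A^{-1}$, so $\|S_k^{-1}\|\le\|A^{-1}\|$. This property can be lost completely with one additional pivot row, although by Theorem~1 the growth remains moderate.

\medskip

{\em {\bf Theorem 5.} There is an elementary scheme of rank\/ $2$, differing from GE in at most one row operation per step, with the following property. For a random matrix, with probability tending to\/ $1$, some active block has $\|S_k^{-1}\|\ge\exp(n^{1/200})$.}

\medskip

{\em Proof.} We shall build a long bidiagonal transformation whose off-diagonal entries exceed 1 in geometric mean. Put $K=\lfloor n^{1/50}\rfloor$ and set aside the first $K^4$ rows as a reserve. Let $x_i$ denote the first $2K$ entries of row $i$.

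First imagine $2K$ steps of GE applied to the other rows. Let $f_j$ be a unit vector, supported in the first $j$ coordinates and orthogonal to the first $j-1$ pivot rows. The entries of the pivot column at step $j$ are proportional to $x_i^Tf_j$. With probability tending to 1, all $\|x_i\|\le3\sqrt K$, and for {\em every\/} unit vector $f$ some unreserved row has $|x_i^Tf|\ge\sqrt{\log n}$. Indeed, for fixed $f$ the probability that no such row reaches $\sqrt{\log n}+1$ is at most $\exp(-n^{1/2-o(1)})$, and a $1/n$-net of the sphere has at most $(3n)^{2K}$ points. The $j$th pivot row thus has a component at least $\sqrt{\log n}$ along $f_j$, and it is orthogonal to $f_{j+1}$. Hence
\begin{equation}
f_{j+1}=f_j\cos\phi+e\sin\phi,\qquad\sin\phi\ge K^{-1/2},
\label{angle}
\end{equation}
for some unit vector $e\perp f_j$. From now on we fix the unreserved rows.

The scheme runs in $K$ cycles. Cycle $i$ consists of steps $j=2i-1$ and $j+1$, and it begins with a current row $b=b_{i-1}$, where $b_0=1$. Let $F$ be the distribution function of the absolute value of a standard normal variable. Scan the reserved rows not previously examined, and let $a=b_i$ be the first with
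\[
F(|x_a^Tf_j|)-F(|x_b^Tf_j|)\in[0,K^{-2}]\pmod1.
\]
At step $j$, eliminate $b$ by $a$, with multiplier $\ell=x_b^Tf_j/x_a^Tf_j$. At step $j+1$, put $\ell'=x_b^Tf_{j+1}/x_a^Tf_{j+1}$. If $1\le\ell'/\ell\le2$, eliminate $b$ by $a$ again, now with multiplier $\ell'-\ell$. All other eliminations use row $p$. By (\ref{commute}), the effect of the cycle is that of GE with $x_b$ replaced by $x_b-\lambda_ix_a$, where $\lambda_i$ is $\ell$ or $\ell'$.

The scheme reverts to GE if the reserve runs out, if the reduction modulo 1 is needed, or if a reserved row has the largest entry in a column. In analyzing these events we may imagine the reserve to be unlimited. Each scan takes $K^2$ rows on average, so the first event has probability $O(1/K)$. The selection rule preserves the uniform distribution modulo 1, so by induction each $x_{b_i}$ is a standard normal vector. The second event therefore has probability $O(1/K)$ too. Finally, except with probability $O(K^2n^{-1/18}+K^5n^{-1/2})=o(1)$, we have $|x_{b_i}^Tf_j|<\frac13\sqrt{\log n}$ for all $i$ and $j$, and $|x^Tf_j|<\sqrt{\log n}$ for all reserved rows $x$. Since $|\lambda_i|\le2$, this rules out the third event. Thus the rows $p$ are those we imagined, and all multipliers are at most 1 in size.

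The first multiplier of a cycle is very close to $\pm1$. With $h=\log F^{-1}$ and $0\le\delta\le K^{-2}$,
\[
\int_0^{1-\delta}\bigl(h(t+\delta)-h(t)\bigr)\,dt=\int_{1-\delta}^1h-\int_0^\delta h=O(K^{-2}\log K).
\]
So by Markov's inequality the numbers $\log(1/|\ell|)$ have sum at most 1, with probability tending to~1.

The second step of a cycle often produces a gain. Put $s=\sin\phi$, $t_a=x_a^Te/x_a^Tf_j$, $t_b=x_b^Te/x_b^Tf_j$ and $D=x_b^Tf_{j+1}/x_b^Tf_j$. By (\ref{angle}), $\ell'/\ell=1+\mu$ exactly when
\[
t_a=t_b-\frac{\mu D}{s(1+\mu)}.
\]
Call the cycle a {\em success\/} if $s/2\le\mu\le s$. This confines $t_a$ to an interval of length at least $|D|/6$, within $|t_b|+|D|$ of the origin. Let $\omega=(\log\log n)^{1/7}$. Call the cycle {\em ordinary\/} if $|x_b^Te|\le\omega$ and each of $|x_a^Tf_j|$, $|x_b^Tf_j|$, $|x_b^Tf_{j+1}|$ lies in $[1/\omega,\omega]$. Each cycle is ordinary with probability $1-o(1)$, so with probability tending to 1 at least half of them are.

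Given the earlier rows and $x_a^Tf_j$, we know whether the cycle is ordinary, and $x_a^Te$ is still standard normal. An ordinary cycle succeeds if this variable falls in a certain interval of length at least $\omega^{-3}/6$ within $2\omega^3$ of the origin. For large $n$ that has probability at least $1/\log n$. So with probability tending to 1 there are at least $K/(4\log n)$ successes, and
\[
\log|\lambda_1\cdots\lambda_K|\ge\frac K{4\log n}\log\bigl(1+\tfrac12K^{-1/2}\bigr)-1\ge K^{1/3}.
\]

To finish, let $y$ have entry $\lambda_1\cdots\lambda_i$ in position $b_i$ for $0\le i\le K$, and zeros elsewhere. The sum $y^TS_{2K+1}$ telescopes to row $b_0$ of the active block that GE itself would have produced. By Theorem~1, the norm of that row is at most $\exp(C\log^2n)$ with probability tending to 1. Since $\|y\|\ge\exp(K^{1/3})$, the theorem follows.\qed

\section{Conjecture: \boldmath$n^{r/2}$ for $r$ pivot rows}

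Theorem~3 leaves a gap of $n^{1/2}$ for sustained growth. In its proof this factor is lost because row $p$ need not be fresh. For $\rho$ itself the gap is wider, since the only upper bound proved here is that of Theorem~1. I expect that Urschel's exponent $1/2$ is the first case of a general law, but I have not been able to prove this.

\medskip

{\em {\bf Conjecture.} For each fixed $r$, random $r$-row pivoting applied to a random matrix has $\log\rho/\log n\to r/2$ in probability.}

\section{Discussion}

The mechanism can be read from (\ref{mechanism}). A step of elimination does two things to a set of columns. It expands their volume, and it annihilates one direction, that of the pivot column. The expansion is at most about $n^{1/2}$ for each unit of rank, however many rows are modified. The annihilation divides the volume by $\|z\|$, so it grows stronger as the entries grow. With low rank the two effects come into balance early. Under parallel pivoting, as (\ref{production}) shows, each of the many pivot rows can add to the volume, and a single annihilation per step cannot keep up.

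Randomness has a small part in this account. In Theorem~1 it serves only to keep the pivot column from being much shorter than the others. By (\ref{main}), for {\em any\/} matrix, exponential growth under a low-rank scheme requires columns of very unequal norms. This is what happens in Wilkinson's example, where the last column doubles at every step and is never used for pivoting.

Several questions remain open. The Corollary and Theorem~4 use random orderings. For pairwise pivoting in the usual fixed order, Theorem~1 bounds the growth in terms of the number of interchanges per sweep, but I cannot bound that number. For parallel pivoting with a fixed schedule I have no lower bound, and with random pairings the exponent $1/4$ is unlikely to be sharp. I do not know whether an elementary scheme can attain the bound of Theorem~1.

Finally, Theorem~5 is a warning that for $r\ge2$ a bound on growth, such as the Corollary, is not a proof of numerical stability. The proposal of~\cite{ts} thus has two parts. Low rank is enough to hold down growth on random matrices, and among elementary schemes only rank 1 guarantees that conditioning is preserved as well.

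\section*{Appendix}

The first lemma is a standard estimate of Littlewood--Offord type. We derive it from the Kolmogorov--Rogozin inequality~\cite{ess}, in the following form. Suppose that among some independent real random variables there are $J$ that fall in no interval of length $\delta$ with probability greater than $1-q$. Then the sum of all the variables falls in any given interval of length $\lambda\ge\delta$ with probability at most $C\lambda/(\delta\sqrt{qJ}\,)$.

\medskip

{\em {\bf Lemma 1.} Let $X=v_0+\sum_{i\ge1}\varepsilon_iv_i$, where the $v_i$ are fixed vectors and the $\varepsilon_i\in\{0,1\}$ are independent with mean $q\le1/2$. If $\|v_i\|\ge1$ for at least $J$ indices $i\ge1$, then $\Pr(\|X\|\le R)\le CR/\sqrt{qJ}$ for all $R\ge1$.}

\medskip

{\em Proof.} Let $g$ be an independent random vector. If $\|v_i\|\ge1$, then $|g^Tv_i|<1/10$ with probability at most $0.08$. So with probability at least $0.84$, $g$ is such that $|g^Tv_i|\ge1/10$ for at least $J/2$ indices. For each fixed $X$ we have $|g^TX|\le2\|X\|$ with probability at least $0.95$. Hence $0.75\Pr(\|X\|\le R)$ is at most the supremum of $\Pr(|g^TX|\le2R)$ over such vectors $g$. Apply the Kolmogorov--Rogozin inequality with $\delta=1/20$ and $\lambda=4R$.\qed

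\medskip

{\em {\bf Lemma 2.} Let $Q=(I+VV^T)^{-1}$ and $P=I-Q$. Subtracting $\ell$ times row $a$ of $V$ from row $b\ne a$ multiplies $\det(I+VV^T)$ by $(1-\ell P_{ab})^2+\ell^2P_{aa}Q_{bb}$.}

\medskip

{\em Proof.} The operation is multiplication by $T=I-\ell e_be_a^T$, which has determinant~1. The new determinant is therefore that of
\[
T^{-1}T^{-T}+VV^T=Q^{-1}+\ell(e_ae_b^T+e_be_a^T)+\ell^2e_be_b^T.
\]
Its ratio to the old one is
\[
\det\left(I+\begin{pmatrix}Q_{aa}&Q_{ab}\\Q_{ab}&Q_{bb}\end{pmatrix}
\begin{pmatrix}0&\ell\\\ell&\ell^2\end{pmatrix}\right)
=(1+\ell Q_{ab})^2+\ell^2(1-Q_{aa})Q_{bb},
\]
and $Q_{ab}=-P_{ab}$.\qed

\end{document}
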